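\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PS}{\operatorname{Gap}_{\rm PS}}
\newcommand{\EVI}{\operatorname{Gap}_{\rm EVI}}
\newcommand{\hS}{\widehat\Sigma}

\title{Stabilizing Performative Feedback Loops While Learning:\\
Optimal Deployments and Samples for Bounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that people act on changes the data by which it is judged. Farina and Perdomo showed that, for Lipschitz convex losses in $d$ dimensions, a performatively stable mixture can be found in $\widetilde O(d)$ deployments, however the data respond. Their guarantee concerns a mixture computed after exploration, and its sample cost depends on Euclidean bounds on the gradients and the parameters.

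We give an algorithm whose own sequence of deployed models, exploration included, is $\eps$-stable. For every convex loss of range one on any compact convex set, it uses $O(d\log(1/\eps))$ deployments and $O(d\log(1/\eps)/\eps^2)$ samples. Exp-concavity, in place of strong convexity, lowers the sample count to $O(d\log(1/\eps)/\eps)$. We prove lower bounds that match up to constant factors. In particular, unless $\eps$ is exponentially small in $d$, the logarithm in the convex sample bound is unavoidable for learners that use the optimal order of deployments. For Lipschitz losses on the unit ball, we also show that the deployment complexity is $\Theta(d\log(1+1/(d\eps^2)))$ in every dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

A lender's risk score changes who applies for credit, and a hospital's risk score changes who is treated. Perdomo, Zrnic, Mendler-D\"unner, and Hardt \cite{PZMH} call such predictions \emph{performative}. They call a model \emph{stable} if no other model does better on the data it brings about.

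A single stable model need not exist, but Farina and Perdomo gave two ways to find a stable \emph{mixture} of models with no assumption on how people respond. The first is to run a no-regret algorithm \cite{FPa}. The models that the learner actually used then form a stable mixture, but reaching accuracy $\eps$ takes polynomially many model changes in $1/\eps$. The second is to run a cutting-plane method \cite{FPb}. This takes only $\widetilde O(d)$ deployments in dimension $d$, where $\widetilde O$ hides logarithms.

The second route gives up several strengths of the first. It guarantees nothing about the predictions made during exploration, because the mixture weights are chosen afterward. It estimates every gradient in Euclidean norm, which is expensive when the parameter set is a cube and impossible when gradients are unbounded. Its fast rate needs strong convexity of the loss, which excludes least squares. This leads to our question.
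\begin{center}
\emph{Can a learner use the fewest possible deployments and still be stable\\ on all the data it sees? If so, how much data does it need?}
\end{center}
We show that it can, for every bounded convex loss, and we determine the amount of data up to constant factors.

\subsection{Our Contributions}

Let $\Theta\subset\R^d$ be compact and convex, and let the loss $\ell(z;\theta)$ be continuous and convex in $\theta$. In round $t$ the learner uses a model $\theta_t\in\Theta$ and sees one fresh sample $z_t\sim\cD(\theta_t)$. The distribution map $\cD$ is unknown and, apart from measurability, arbitrary. A \emph{deployment} occurs in round one and whenever $\theta_t\ne\theta_{t-1}$, so returning to an old model counts again. Following \cite{FPb}, define for a distribution $\mu$ on $\Theta$
\[
\PS(\mu)=\max_{u\in\Theta}\E_{\theta\sim\mu}\E_{z\sim\cD(\theta)}[\ell(z;\theta)-\ell(z;u)],
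\qquad
\EVI(\mu)=\max_{u\in\Theta}\E_{\theta\sim\mu}\ip{S(\theta)}{\theta-u}.
\]
The second gap is defined for differentiable losses, with $S(\theta)=\E_{z\sim\cD(\theta)}\nabla\ell(z;\theta)$. It is the gap of an expected variational inequality \cite{EVI}, and convexity gives $\PS\le\EVI$. A mixture is \emph{$\eps$-stable} if $\PS(\mu)\le\eps$.

\begin{definition}[Stable trajectory]
A run of $N$ rounds has an \emph{$\eps$-stable trajectory} if its empirical mixture $\mu_N=\frac1N\sum_{t=1}^N\delta_{\theta_t}$ is $\eps$-stable.
\end{definition}

A learner with a stable trajectory can output $\mu_N$, so this requirement is stronger than finding a stable mixture.

\begin{theorem*}[Informal]
For any convex loss of range one, $O(d\log(1/\eps))$ deployments and $O(d\log(1/\eps)/\eps^2)$ samples suffice for an $\eps$-stable trajectory. If the loss is also exp-concave, $O(d\log(1/\eps)/\eps)$ samples suffice.
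\end{theorem*}

The formal statement is Theorem~\ref{thm:bounded}. Theorem~\ref{thm:lip} specializes the method to Lipschitz losses. There it recovers the guarantees of the main theorem of \cite[Theorem~3]{FPb}, including those for $\EVI$, for the trajectory itself and with smaller logarithmic factors. Table~\ref{tab} shows the polynomial gains.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
& \cite{FPb} & \cite{FPb} & This paper\\
Loss & stable output & stable trajectory & stable trajectory\\
\midrule
Convex, range one & not covered & not covered & $d/\eps^2$\\
Linear, on $[-1,1]^d$ & $d^2/\eps^2$ & $d^2/\eps^3$ & $d/\eps^2$\\
Least squares, on $[-1,1]^d$ & $d^2/\eps^2$ & $d^2/\eps^3$ & $d/\eps$\\
$1$-Lipschitz, on the unit ball & $d/\eps^2$ & $d/\eps^3$ & $d/\eps^2$\\
$1$-Lipschitz, $1$-strongly convex & $d/\eps$ & $d/\eps^2$ & $d/\eps$\\
\bottomrule
\end{tabular}
\caption{Sample bounds with $\widetilde O(d)$ deployments, omitting logarithms. On the cube, features have $\ell_1$ norm at most one and labels lie in $[-1,1]$. The middle column comes from using the output of \cite{FPb} long enough to outweigh its exploration phase.}
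\label{tab}
\end{table}

\begin{theorem*}[Informal]
Finding an $\eps$-stable mixture takes $\Omega(d\log(1/\eps))$ deployments, even for least squares. For $e^{-cd}\le\eps\le c$, doing so in $O(d\log(1/\eps))$ deployments takes $\Omega(d\log(1/\eps)/\eps^2)$ samples, even for bounded linear losses. For least squares, a stable trajectory takes $\Omega(d\log(1/\eps)/\eps)$ samples.
\end{theorem*}

On the instances behind the second statement, $O(d/\eps^2)$ samples suffice when deployments are unlimited. The extra logarithm is therefore a cost of deploying rarely.

\subsection{Problem Background and Overview of Our Techniques}

\paragraph{Technical Background.}
The method of \cite{FPb} cuts the parameter space with one estimated gradient per deployment, and then obtains mixture weights by duality. The weights may concentrate on any one cut, so every gradient is estimated to full accuracy. They are also unrelated to how long each model was in use. Online learning with few switches does not offer a substitute: against an adaptive adversary, $T$ switches in $N$ rounds force regret $\Omega(N/\sqrt T)$ \cite{CYLK}.

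\paragraph{Our Techniques.}
We make the dual weight of each model proportional to its time in use, up to a factor of two. Let $Y_k(v)$ be the total regret of the $k$th model against a comparator $v$ on its own samples, less an allowance of $\eps$ per sample. We maintain the log-concave density
\[
p(v)\ \propto\ \exp\Big(\eta\sum_k\min\{Y_k(v),\,2Y_k(v)\}\Big)
\]
and deploy its mean. A model stays in use until its accumulated gradient, measured in the covariance norm of $p$, plus its allowance reaches a fixed threshold. At that moment the kink in $\min\{Y_k,2Y_k\}$ removes a constant fraction of the mass. We call this update a \emph{soft cut}. After $O(d\log(1/\eps))$ soft cuts, the exponent is negative everywhere by a large margin.

Since $\min\{y,2y\}=\min_{1\le\lambda\le2}\lambda y$, duality now gives multipliers $\lambda_k\in[1,2]$. This has two consequences. All samples carry nearly the same weight, so their errors average out over the whole run, and no individual cut has to be accurate. Also, no model has been used for longer than its share of the final mixture. One more pass through the models therefore turns the trajectory into that mixture.

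\subsection{Further Related Work and Discussion}

\paragraph{Cutting Planes and Certificates.}
With exact feedback, a query bound of $O(d\log(1/\eps))$ that is free of the geometry of $\Theta$ is classical for the center-of-gravity method \cite{NY}. Bertsimas and Vempala implement that method by sampling \cite{BV}. Extracting weights from cuts is the subject of \cite{NOR}; see \cite{Log} for a recent center-of-gravity version. Our contribution on the algorithmic side is the sample bound and the stability of the trajectory. For convex minimization, Marsden et al.\ \cite{MOSZ} observed that a noisy cut need only be accurate in the direction of the minimizer; see also \cite{TPKO}. Our setting has no fixed minimizer, since the best comparator depends on the mixture.

\paragraph{Online and Statistical Learning.}
We borrow several tools. Exponential weights on a convex body and the shrinking argument in Lemma~\ref{lem:shrink} appear in \cite{BK,HAK}. Discounting one side of a cut, without discarding it, goes back to probabilistic bisection \cite{Hor}. Keeping weights bounded to tolerate noise is the idea of smooth boosting \cite{Ser}. Our stopping rule resembles the rare switching of \cite{APS}, and our concentration step is a PAC-Bayesian change of measure \cite{Cat}. For a fixed data distribution, logarithmically many switches give nearly optimal regret \cite{SK}. Theorem~\ref{thm:deploy} shows that performativity forces a further factor of $d$.

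\paragraph{Limitations.}
Our constants are large and unoptimized. The sample lower bounds concern the classes of Theorem~\ref{thm:bounded}; we do not claim that the sample bounds of Theorem~\ref{thm:lip} are optimal. The guarantee holds at a horizon $N$ given in advance, and some such restriction is needed. Take $\Theta=[-1,1]$, $\ell(z;\theta)=z\theta$, and $z=\operatorname{sgn}\theta\in\{\pm1\}$, as in \cite[Proposition~1]{FPb}. Then $t\PS(\mu_t)\ge|z_1+\dots+z_t|$. With $T$ deployments, this is at least $N/(2T)$ at one end of the longest deployment.

\section{Structural Insights on Soft Cuts}

Write $y_+=\max\{y,0\}$, $y_-=\max\{-y,0\}$, $\|a\|_M=\sqrt{a^\top Ma}$, and
\[
\psi(y)=\min\{y,2y\}=y-y_-.
\]
The function $\psi$ is concave, nondecreasing, and $2$-Lipschitz. Unmarked norms are Euclidean. Interiors and uniform distributions of convex sets are taken within their affine hulls, and we exclude the trivial case in which $\Theta$ is a point.

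\subsection{A Soft Cut Removes a Constant Fraction of the Mass}

We use the following facts \cite[Theorem~5.1, Lemmas~5.5 and~5.7]{LV07}. Marginals of log-concave densities are log-concave. If a real random variable $Z$ has a log-concave density, mean zero, and variance one, then its density is at most one and $\Pr(|Z|>y)\le e^{1-y}$ for all $y\ge0$.

Let $p$ be a log-concave density on a convex body $\cX$, with mean $\bar v$ and covariance $\Sigma$. We call $(x,\hS)$ \emph{approximate moments} of $p$ if
\[
\|x-\bar v\|_{\Sigma^{-1}}\le 1/32\qquad\text{and}\qquad\Sigma\preceq\hS\preceq4\Sigma .
\]

\begin{lemma}[Soft cut]\label{lem:cut}
Let $(x,\hS)$ be approximate moments of $p$, and let $a$ be a vector.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The point $x$ is interior to $\cX$.
\item If $\ip a{v-x}\ge-h$ for all $v\in\cX$, then $\|a\|_{\hS}\le22h$.
\item If $H>0$, $s\ge0$, $H\le\|a\|_{\hS}+s\le2H$, and $\eta=2^{-13}/H$, then
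\[
\E_{v\sim p}\exp\big(\eta\,\psi(\ip a{v-x}-s)\big)\le1-2^{-19}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\sim p$, write $\ip a{v-x}=w(Z+t)$, where $w=\|a\|_\Sigma$, $|t|\le1/32$, and $Z$ is log-concave with mean zero and variance one. The density bound gives $\E|Z|\ge\int_0^{1/2}(1-2y)\,dy=1/4$. Hence $\E Z_-\ge1/8$ and
\begin{equation}\label{eq:neg}
\E\,\ip a{v-x}_-\ \ge\ 3w/32 .
\end{equation}
If $x$ were not interior, some $a\ne0$ would satisfy $\ip a{v-x}\ge0$ on $\cX$, contradicting \eqref{eq:neg}. In (b), inequality \eqref{eq:neg} gives $\|a\|_{\hS}\le2w\le64h/3$.

For (c), put $W=w(Z+t)-s$. The hypotheses give $2w+s\ge H$ and $w+s\le2H$. Therefore
\[
\E\psi(W)\le\frac w{32}-s-\frac{3w}{32}\le-\frac H{32},
\qquad |\psi(W)|\le4H(|Z|+1).
\]
Let $c=2^{-13}$. The variable $|Z|+1$ is stochastically dominated by $2+\xi$, where $\xi$ is a standard exponential, and
\[
\E\big[(2+\xi)^2e^{4c(2+\xi)}\big]\le 10e^{8c}/(1-4c)^3\le11.
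\]
Using $e^y\le1+y+y^2e^{|y|}/2$, we obtain $\E e^{\eta\psi(W)}\le1-c/32+88c^2\le1-c/64$.
\end{proof}

\subsection{Concave Surrogates for the Stability Gap}

One algorithm will cover all our classes of losses. The next definition lists what it needs. In the basic example, $\cX=\cU=\Theta$ and $\theta(x)=x$. The surrogate is the observed regret $\ell(z;x)-\ell(z;v)$, and the target is its expectation.

\begin{definition}[Surrogate system]
Let $0<\eps\le h$ and $D\ge1$. An \emph{$(\eps,h,D)$-system} consists of a convex body $\cX$ with uniform distribution $\pi$, a compact convex set $\cU\subseteq\cX$, and the following data for each interior point $x$ of $\cX$: a model $\theta(x)\in\Theta$, a continuous target $r_x:\cX\to[-h,h]$, and continuous surrogates $F_{x,z}:\cX\to[-h,h]$. Only the targets are unknown to the learner. We require:
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item Each $F_{x,z}$ is concave, and $F_{x,z}(x)=0$.
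\item For every $v\in\cX$, $\ \E_{z\sim\cD(\theta(x))}\exp\big((r_x(v)-F_{x,z}(v)-\eps)/h\big)\le1$.
\item For every $u\in\cU$ there is a distribution $q_u$ on $\cX$, with mean in $\cU$ and $dq_u/d\pi\le e^D$, such that $\E_{v\sim q_u}(f(u)-f(v))_+\le\eps/1024$ for every target or surrogate $f$.
\end{enumerate}
The \emph{value} of a sequence $x_1,\dots,x_N$ is $\max_{u\in\cU}\frac1N\sum_t r_{x_t}(u)$.
\end{definition}

Condition (S2) is in the style of the central condition of \cite{EGMRW}. We will usually check it through the following consequence of $e^y\le1+y+y^2$ for $|y|\le1$:
\begin{equation}\label{eq:mgf}
\E U=0,\quad |U|\le h\qquad\Longrightarrow\qquad \E e^{U/h}\le\exp(\E U^2/h^2).
\end{equation}
Condition (S3) needs no Lipschitz assumption.

\begin{lemma}[Shrinking]\label{lem:shrink}
Suppose $\cU=\cX$ has dimension at most $d'$, and all targets and surrogates are concave and bounded in absolute value by $b\ge\eps$. Then \textup{(S3)} holds with $D=d'\log(2048b/\eps)$.
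\end{lemma}

\begin{proof}
Let $\rho=\eps/(2048b)$ and let $q_u$ be uniform on $(1-\rho)u+\rho\cX$. Its density relative to $\pi$ is at most $\rho^{-d'}$. By concavity, $f((1-\rho)u+\rho v)\ge f(u)-2\rho b$.
\end{proof}

We consider two alternative assumptions:
\begin{gather}
|\ell(z;\theta)-\ell(z;u)|\le B\quad\text{for all }z\text{ and all }\theta,u\in\Theta;\tag{B}\label{B}\\
\ell(z;\cdot)\text{ is differentiable},\quad\|\nabla\ell(z;\theta)\|\le G,\quad\|\theta\|\le R\quad\text{for all }z\text{ and all }\theta\in\Theta.\tag{L}\label{L}
\end{gather}
Under \eqref{B}, let $\sigma^2$ be a known upper bound on $\operatorname{Var}_{z\sim\cD(\theta)}(\ell(z;\theta)-\ell(z;u))$ over all $\theta,u$. The choice $\sigma=B$ is always valid. The loss is \emph{$\alpha$-exp-concave} if $e^{-\alpha\ell(z;\cdot)}$ is concave for every $z$.

\begin{proposition}[Surrogates for bounded losses]\label{prop:bounded}
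Assume \eqref{B} and $\eps\le B$. There is an $(\eps,h,D)$-system with $h=2B+\sigma^2/\eps$ and $D=d\log(4096B/\eps)$ in which the value of a sequence is $\PS$ of its empirical mixture. If the loss is $\alpha$-exp-concave, the same holds with $h=12\max\{B,1/\alpha\}$.
\end{proposition}

\begin{proof}
Take $\cX=\cU=\Theta$ and $\theta(x)=x$. Write $\Delta=\ell(z;x)-\ell(z;v)$ and set $r_x(v)=\E_{z\sim\cD(x)}\Delta$. For the first claim, let $F_{x,z}(v)=\Delta$. Then (S2) follows from \eqref{eq:mgf}, because $|r_x(v)-\Delta|\le2B\le h$ and $\sigma^2/h\le\eps$.

For the second, let $\beta=\min\{\alpha,1/B\}$, so that $h=12/\beta$, and set
\[
F=F_{x,z}(v)=(e^{\beta\Delta}-1)/\beta .
\]
This is concave in $v$, since the loss is also $\beta$-exp-concave. As $|\beta\Delta|\le1$, we have $|F|\le2|\Delta|$ and $F\ge\Delta+\beta\Delta^2/3$. Hence
\[
\E e^{-F/h}\le1-\frac{\E F}h+\frac{\E F^2}{h^2}
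\le1-\frac{r_x(v)}h-\Big(\frac\beta{3h}-\frac4{h^2}\Big)\E\Delta^2
=1-\frac{r_x(v)}h\le e^{-r_x(v)/h},
\]
which gives (S2). In both cases (S1) holds, and Lemma~\ref{lem:shrink} applies with $b=2B$.
\end{proof}

Appendix~\ref{app:lip} builds the systems for \eqref{L}.

\section{A Deployment-Efficient Algorithm with a Stable Trajectory}

\subsection{Algorithm Overview}

The input is an $(\eps,h,D)$-system, a confidence level $\delta\in(0,1)$, and a horizon $N$. Set
\begin{equation}\label{eq:params}
K=\lceil2^{20}D\rceil,\qquad H=2^{10}h\Big(1+\frac{\log(1/\delta)}K\Big),\qquad\eta=\frac{2^{-13}}H,
\qquad\text{and assume }N\ge\frac{4KH}\eps .
\end{equation}

\paragraph{Phase I: Soft Cuts.}
Start with $\Psi_0=0$. For $k=1,\dots,K$:
\begin{enumerate}
\item Compute approximate moments $(x_k,\hS_k)$ of the density $p_k\propto e^{\eta\Psi_{k-1}}$ on $\cX$, and deploy $\theta(x_k)$.
\item Observe samples $z_{k,1},z_{k,2},\dots$, and let $a_{k,j}$ be a supergradient of $F_{x_k,z_{k,j}}$ at $x_k$. Stop at the first $n$, denoted $n_k$, for which
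\[
\|a_{k,1}+\dots+a_{k,n}\|_{\hS_k}+n\eps\ge H .
\]
\item Set $Y_k=\sum_{j\le n_k}(F_{x_k,z_{k,j}}-\eps)$ and $\Psi_k=\Psi_{k-1}+\psi\circ Y_k$.
\end{enumerate}

\paragraph{Phase II: Completing the Trajectory.}
Find $\lambda\in[1,2]^K$ such that
\begin{equation}\label{eq:cert}
\max_{u\in\cU}\sum_{k=1}^K\lambda_kY_k(u)\le-\frac{KH}{512}.
\end{equation}
Let $\nu_k=\lambda_kn_k/\sum_j\lambda_jn_j$. Round each $N\nu_k$ up or down to an integer $N_k$ so that $\sum_kN_k=N$. For $k=1,\dots,K$, use $\theta(x_k)$ for $N_k-n_k$ further rounds.

\subsection{Guarantees}

Below, $C$ denotes a universal constant, and the distribution map is arbitrary.

\begin{theorem}[Stable trajectories for bounded losses]\label{thm:bounded}
Assume \eqref{B}. Let $0<\eps\le B/2$, $\delta\in(0,1)$, and $T=d\log(B/\eps)$. In each of the following cases, an algorithm runs for $N$ rounds, makes at most $CT$ deployments, and has $\PS(\mu_N)\le\eps$ with probability at least $1-\delta$.
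\begin{enumerate}[label=\textup{(\roman*)}]
\item The loss is convex and $\displaystyle N\ge C\Big(\frac{\sigma^2}{\eps^2}+\frac B\eps\Big)\Big(T+\log\frac1\delta\Big)$.
\item The loss is $\alpha$-exp-concave and $\displaystyle N\ge C\,\frac{B+1/\alpha}{\eps}\Big(T+\log\frac1\delta\Big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Stable trajectories for Lipschitz losses]\label{thm:lip}
Assume \eqref{L}. Let $0<\eps\le GR/2$ and $\delta\in(0,1)$. In each of the following cases, an algorithm runs for $N$ rounds, makes at most $CT$ deployments, and satisfies the stated bounds with probability at least $1-\delta$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If
\[
T=d\log\Big(1+\frac{G^2R^2}{d\eps^2}\Big)\quad\text{and}\quad N\ge C\,\frac{G^2R^2}{\eps^2}\Big(T+\log\frac1\delta\Big),
\]
then $\PS(\mu_N)\le\EVI(\mu_N)\le\eps$.
\item If the loss is $\gamma$-strongly convex,
\[
T=d\log\frac{GR}\eps,\quad\text{and}\quad N\ge C\,\frac{G^2}{\gamma\eps}\Big(T+\log\frac1\delta\Big),
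\]
then $\PS(\mu_N)\le\eps$ and $\EVI(\mu_N)\le\max\{2\eps,\,2R\sqrt{2\gamma\eps}\}$.
\end{enumerate}
\end{theorem}

For comparison, \cite[Theorem~3]{FPb} assumes \eqref{L} and that $\Theta$ contains a ball of radius $r$. It uses $T'=O(d\log(dGR^2/(r\eps)))$ deployments, and its total sample counts have $T'\log(T'/\delta)$ where ours have $T+\log(1/\delta)$. Given a separation oracle for such a set, our algorithm also runs in polynomial time (Appendix~\ref{app:time}).

\subsection{Analysis}

\paragraph{Phase I: A Certificate with Bounded Multipliers.}
This part of the argument holds for every realization of the samples.

\begin{lemma}[Empirical certificate]\label{lem:cert}
Phase I is well defined, $n_k\le2H/\eps$ for every $k$, and
\[
\min_{\lambda\in[1,2]^K}\max_{u\in\cU}\sum_k\lambda_kY_k(u)\le-\frac{KH}{256}.
\]
\end{lemma}

\begin{proof}
Each $\Psi_k$ is concave, so each $p_k$ is log-concave. By Lemma~\ref{lem:cut}(a), $x_k$ is interior and the supergradients exist. By (S1),
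\[
\ip{a_{k,j}}{v-x_k}\ge F_{x_k,z_{k,j}}(v)\ge-h\qquad\text{on }\cX.
\]
Lemma~\ref{lem:cut}(b) now shows that one sample raises the stopping statistic by at most $22h+\eps\le H$. Writing $a_k=\sum_{j\le n_k}a_{k,j}$, we get
\[
H\le\|a_k\|_{\hS_k}+n_k\eps\le2H .
\]
Since $Y_k(v)\le\ip{a_k}{v-x_k}-n_k\eps$ and $\psi$ is nondecreasing, Lemma~\ref{lem:cut}(c) gives
\[
\frac{\E_\pi e^{\eta\Psi_k}}{\E_\pi e^{\eta\Psi_{k-1}}}=\E_{p_k}e^{\eta\,\psi\circ Y_k}\le\exp(-2^{-19}).
\]
Thus $\log\E_\pi e^{\eta\Psi_K}\le-2^{-19}K$.

For any bounded $f$ and any $u\in\cU$, Jensen's inequality and (S3) give
\begin{equation}\label{eq:com}
\E_{q_u}f\le\log\E_{q_u}e^f\le D+\log\E_\pi e^f .
\end{equation}
Taking $f=\eta\Psi_K$ and using $D\le2^{-20}K$, we find $\E_{q_u}\Psi_K\le-KH/128$. Next, $\psi(y)-\psi(y')\le2(y-y')_+$, so (S3) yields
\[
\Psi_K(u)\le\E_{q_u}\Psi_K+\frac{2\eps}{1024}\sum_kn_k\le-\frac{KH}{128}+\frac{KH}{256}=-\frac{KH}{256}.
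\]
Finally, $\Psi_K(u)=\min_{\lambda\in[1,2]^K}\sum_k\lambda_kY_k(u)$. The sum is continuous, linear in $\lambda$, and concave in $u$, and both variables range over compact convex sets. Sion's minimax theorem \cite{Sio} exchanges the minimum and the maximum.
\end{proof}

\paragraph{Concentration Analysis.}
The multipliers depend on the data, so we control the error for all of them at once. Define
\[
M_k(v)=\sum_{j\le n_k}\big(r_{x_k}(v)-F_{x_k,z_{k,j}}(v)-\eps\big)=n_k\big(r_{x_k}(v)-2\eps\big)-Y_k(v).
\]

\begin{lemma}[Pooled concentration]\label{lem:conc}
With probability at least $1-\delta$, for all $\lambda\in[1,2]^K$ and all $u\in\cU$,
\[
\E_{q_u}\sum_k\lambda_kM_k\le\frac{KH}{512}.
\]
\end{lemma}

\begin{proof}
Fix $v\in\cX$ and $\lambda\in\{1,2\}^K$. Then $\exp(\sum_k\lambda_kM_k(v)/(2h))$ is a product with one factor for each round of Phase I. The index $k$ and the point $x_k$ of a round are determined before its sample is drawn. Each factor is the variable in (S2) raised to the power $\lambda_k/2\le1$, so its conditional mean is at most one. Phase I has bounded length, so optional stopping shows that the product has mean at most one.

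Integrate over $v\sim\pi$, apply Markov's inequality, and take a union bound. With probability at least $1-\delta$,
\[
\E_\pi\exp\Big(\frac1{2h}\sum_k\lambda_kM_k\Big)\le\frac{2^K}\delta\qquad\text{for all }\lambda\in\{1,2\}^K.
\]
On this event, \eqref{eq:com} gives, for all $u$,
\[
\E_{q_u}\sum_k\lambda_kM_k\le2h\Big(D+K\log2+\log\frac1\delta\Big)\le2h\Big(K+\log\frac1\delta\Big)=\frac{KH}{512}.
\]
The left side is linear in $\lambda$, so the bound extends to $[1,2]^K$.
\end{proof}

\paragraph{Phase II: From the Certificate to the Trajectory.}
The margin in \eqref{eq:cert} pays for this error.

\begin{proposition}\label{prop:master}
Suppose $N\ge2^{12}h(K+\log(1/\delta))/\eps$. The algorithm runs for exactly $N$ rounds and makes at most $2K$ deployments. With probability at least $1-\delta$, its sequence of points has value at most $4\eps$.
\end{proposition}

\begin{proof}
The hypothesis is the condition on $N$ in \eqref{eq:params}. By Lemma~\ref{lem:cert}, a vector $\lambda$ satisfying \eqref{eq:cert} exists, and $\sum_k\lambda_kn_k\le4KH/\eps\le N$. Hence $N\nu_k\ge\lambda_kn_k\ge n_k$, so $N_k\ge n_k$ and Phase II is feasible. Each phase makes at most $K$ deployments.

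Fix $u\in\cU$. The function $\sum_k\lambda_kY_k$ is concave and $q_u$ has its mean in $\cU$. By Jensen's inequality and \eqref{eq:cert}, $\E_{q_u}\sum_k\lambda_kY_k\le-KH/512$. On the event of Lemma~\ref{lem:conc}, therefore,
\[
\sum_k\lambda_kn_k\big(\E_{q_u}r_{x_k}-2\eps\big)=\E_{q_u}\sum_k\lambda_k(M_k+Y_k)\le0 .
\]
By (S3), this implies $\sum_k\nu_kr_{x_k}(u)\le3\eps$. Over both phases, $x_k$ is used for $N_k$ rounds. Replacing $\nu_k$ by $N_k/N$ changes the sum by at most $Kh/N\le\eps$.
\end{proof}

\paragraph{Putting the Pieces Together.}
It remains to substitute the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Apply Proposition~\ref{prop:master} to the systems of Proposition~\ref{prop:bounded} at accuracy $\eps/4$. Then $K=O(d\log(B/\eps))$. We have $h=O(B+\sigma^2/\eps)$ in case (i) and $h=O(B+1/\alpha)$ in case (ii).
\end{proof}

Theorem~\ref{thm:lip} is proved in Appendix~\ref{app:lip}.

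\section{Deployment and Sample Lower Bounds}

Learners in this section may be randomized, and their budgets are worst-case bounds. A learner \emph{succeeds} if, for every distribution map, it outputs an $\eps$-stable mixture with probability at least $2/3$. The mixture need not be related to its trajectory.

By \emph{least squares} we mean $\Theta=[-1,1]^d$ and $\ell((x,y);\theta)=(\ip x\theta-y)^2$, with $\|x\|_1\le1$ and $|y|\le1$. This loss has $B=4$ and is $\frac18$-exp-concave.

\subsection{The Number of Deployments}

We adapt the string-guessing argument for convex optimization over a box \cite{NY,BGP}. Part (ii) extends \cite[Theorem~4]{FPb}, which treats $\eps=O(1/d)$.

\begin{theorem}[Deployment lower bound]\label{thm:deploy}
Let $d\ge1$ and $\eps\le1/48$. A successful learner needs
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Omega(d\log(1/\eps))$ deployments for least squares;
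\item $\Omega(d\log(1+1/(d\eps^2)))$ deployments for $1$-Lipschitz linear losses on the unit ball.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k\le d$ and $a>0$. Take a grid of spacing $6\eps$ in $[-a,a]$ with $m\ge a/(3\eps)$ points. Draw $s_1,\dots,s_k$ independently and uniformly from the grid, and pad $s$ with zeros to dimension $d$. Let $[\theta]$ round the first $k$ coordinates of $\theta$ to their nearest grid points and set the others to zero.

If $[\theta]=s$, let $\cD(\theta)$ be the point mass at $(0,1)$. Otherwise let $j$ be the first index with $[\theta]_j\ne s_j$, and let $\cD(\theta)$ be the point mass at $(e_j,y)$, where $y=-\operatorname{sgn}([\theta]_j-s_j)=-\operatorname{sgn}(\theta_j-s_j)$.

In the latter case, $\ell(z;\theta)-\ell(z;s)\ge|\theta_j-s_j|\ge3\eps$ for both of our losses. For the linear loss $-y\ip x\theta$, the first inequality is an equality. For least squares with $a=1/2$, convexity bounds the difference below by $2(s_j-y)(\theta_j-s_j)\ge|\theta_j-s_j|$. So, provided $s\in\Theta$, an $\eps$-stable mixture gives mass at least $2/3$ to $\{[\theta]=s\}$ and determines $s$.

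Fix the learner's randomness, and count its possible transcripts over $T$ deployments. Let $J_t$ be the largest index reported in the first $t$ answers, where $(0,1)$ counts as $k+1$ and $J_0=1$. These answers determine $s_j$ for all $j<J_t$. If the next rounded query differs from $s$ in one of these coordinates, its answer is already determined. Otherwise the reported index is $J_{t+1}$. A transcript is therefore determined by a nondecreasing sequence $(J_t)$ and $T$ signs. There are at most $\binom{T+k}k2^T\le2^{2T+k}$ of these. Success requires $2^{2T+k}\ge\frac23m^k$, and so
\[
T\ge\frac k2\log_2\frac m4\ge\frac k2\log_2\frac a{12\eps}.
\]
For (i), take $k=d$ and $a=1/2$. For (ii), take $k=\min\{d,\lfloor(24\eps)^{-2}\rfloor\}$ and $a=k^{-1/2}$. If $k=d$, the bound is $\frac d4\log_2(1/(144d\eps^2))$ with $1/(d\eps^2)\ge576$, as required. Otherwise it is $\Omega(\eps^{-2})$, and $\eps^{-2}\ge d\log(1+1/(d\eps^2))$.
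\end{proof}

\subsection{Samples for Convex Losses}

\begin{theorem}[Sample lower bound under few deployments]\label{thm:samples}
For every $A\ge1$ there is $c>0$ with the following property. Whenever $e^{-cd}\le\eps\le c$, there are a compact convex set $\Theta\subseteq[-1,1]^d$ and a linear loss with $B=4$ for which every successful learner that makes at most $Ad\log(1/\eps)$ deployments needs at least $c\,d\log(1/\eps)/\eps^2$ samples.
\end{theorem}

The instance has $\Theta(\log(1/\eps))$ levels, which must be cleared in order. To clear a level, the learner must find $k$ substantially different points near a hidden subspace. It can locate each point afresh, at a cost of order $d$ deployments per point. Or it can learn the slope of the subspace, which is hidden in noise, at a cost of order $d/\eps^2$ samples. For large $k$, the first option exceeds the deployment budget.

\paragraph{The Construction.}
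Choose an integer $k$ with $k\ge4800(A+1)\log(512k)$, and set
\[
m=1280k^2,\quad b=512k,\quad\tau=\tfrac1{64},\quad a=256\eps,\quad n=\lfloor d/2\rfloor,\quad L=\lfloor\log_b(1/a)\rfloor,\quad\rho_s=b^{-s}.
\]
For small enough $c$, we have $n\ge d/3$, $n+kmL\le d$, $akm\le1$, and $\log(1/\eps)/(2\log b)\le L\le\log(1/\eps)$.

A model is $\theta=(y,x^1,\dots,x^L)$, padded with zeros. Here $y\in[-1,1]^n$, and each $x^s=(x^s_{l,j})_{l\le k,\,j\le m}$ consists of $k$ \emph{blocks}, each a probability vector in $\R^m$. The loss is $\ip z\theta$, with $\|z\|_1\le2$.

For each level $s$, independently draw $J^s$ uniformly from $\{1,\dots,m\}^k$ and $V^s$ uniformly from $[-1,1]^{n\times km}$. Let $x_*^s$ have ones in the positions $(l,J^s_l)$ and zeros elsewhere. Let $y_*=\sum_s\rho_sV^sx_*^s$. Since $\|y_*\|_\infty\le2k/b$, these define a point $\theta_*\in\Theta$. The \emph{residual} at level $s$ is the affine function
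\[
w^s(\theta)=\rho_s^{-1}\Big(y-\sum_{t<s}\rho_tV^tx_*^t\Big)-V^sx^s\in\R^n .
\]
It satisfies $\|w^s(\theta_*)\|_\infty\le2k/b=\tau/4$.

At level $s$, row $i$ is \emph{off} if $|w^s_i(\theta)|>\tau$. The model \emph{misses} if at least $n/2$ rows are off, and \emph{hits} otherwise. Block $l$ is \emph{right} if $x^s_{l,J^s_l}>1/2$. The model \emph{clears} level $s$ if, at every level up to $s$, it hits and all its blocks are right. Every model clears level $0$.

Fix a finite $(\eps/2)$-net of $\Theta$ in the $\ell_\infty$ norm. The map $\cD$ first rounds its argument to the net. For each level and each net point, draw an independent uniform ordering of the rows, once and for all. At a net point $\theta$ that clears level $L$, set $z=0$. At any other net point, let $s$ be the first level it does not clear.
\begin{itemize}
\item If $\theta$ misses, let $i$ be the first off row in its ordering and let $\omega=\operatorname{sgn}w_i^s(\theta)$. For each sample, draw $(l,j)$ uniformly, and then a sign $\zeta$ with mean $akmV^s_{i,(l,j)}$. The sample $z$ has entry $\omega a/\rho_s$ at $y_i$, entry $-\omega\zeta$ at $x^s_{l,j}$, and zeros elsewhere. As $a\le\rho_L$, we have $\|z\|_1\le2$. Also $\E z=a\omega\nabla w_i^s$, so $\ip{\E z}{\theta-\theta_*}\ge\frac34a\tau=3\eps$.
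\item If $\theta$ hits, let $l$ be its first block that is not right. The sample $z$ has entry $-1$ at $x^s_{l,J^s_l}$ and zeros elsewhere. Then $\ip z{\theta-\theta_*}\ge1/2\ge3\eps$.
\end{itemize}

Rounding changes these inner products by at most $\eps$. An $\eps$-stable mixture must therefore put at least half its mass on models whose rounding clears level $L$. We append to the learner one deployment drawn from its output, and identify all models with their roundings. A successful learner then clears level $L$ with probability at least $1/3$.

\emph{Stage $s$} runs from the first deployment that clears level $s-1$ through the first that clears level $s$. Its samples are those drawn before this last deployment. The stage is \emph{cheap} if it ends after at most $T_0$ deployments and $N_0$ samples, where
\[
T_0=\frac{nk}{200},\qquad N_0=\frac{nk}{200(akm)^2}.
\]

\begin{lemma}\label{lem:stage}
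Each stage is cheap with probability at most $1/10$.
\end{lemma}

\begin{proof}
Condition on the learner's randomness, on the random choices for levels below $s$, and on the history up to the start of stage $s$. The pair $(J,V)=(J^s,V^s)$ and the level-$s$ orderings still have their original law. Write the level-$s$ residual as $\tilde y-Vx$, where $\tilde y$ and $x=x^s$ are now fixed functions of the model. Stop the run when the stage ends or is about to exceed either budget.

For each deployment that clears level $s-1$, add a \emph{label} to the transcript. For a miss, the label is $(i,\omega)$. For a hit, it is the first wrong block $l$ together with $J_l$, or the word ``clear''. The data from other deployments do not depend on $(J,V)$. Let $P$ be the joint law of $J$, $V$, and the transcript.

\emph{Step 1: a reference law.} Define $Q$ in the same way, with the following changes. At each new net point that clears level $s-1$, a fair coin declares a hit or a miss. A miss gets a uniform label $(i,\omega)$, and the signs $\zeta$ in its samples are fair. A hit is answered from $J$ by the true rule. Repeated points keep their labels. Under $Q$, the matrix $V$ is independent of $J$ and the transcript.

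Given $(J,V)$ and the past, a new miss label has probability at most $2/n$ under $P$ and exactly $1/(4n)$ under $Q$. A new hit label has likelihood ratio at most $2$. A sign with mean $\mu$ has relative entropy at most $\mu^2$ from a fair sign. By the chain rule,
\begin{equation}\label{eq:kl}
\operatorname{KL}(P\|Q)\le T_0\log8+N_0(akm)^2\le nk/60 .
\end{equation}

\emph{Step 2: the hits form a nearly triangular system.} For $l\le k$, let $(\tilde y^{(l)},x^{(l)})$ be the first deployment that is declared a hit and has blocks $1,\dots,l$ right, if there is one. Let
\[
W=\sum_{l<l'}x^{(l)}_{l',J_{l'}},
\]
omitting undefined terms. Every hit before $x^{(l)}$ has a wrong block among the first $l$, and misses do not involve $J$. Under $P$, the existence and value of $x^{(l)}$ are thus independent of $J_{l'}$ for $l'>l$. It follows that $\E_PW\le k^2/(2m)$ and $P(W>\tau)\le1/40$.

\emph{Step 3: such hits are unlikely under $Q$.} Let $E$ be the event that $x^{(k)}$ exists, that $W\le\tau$, and that for every $l$ more than $n/2$ rows satisfy $|\tilde y^{(l)}_i-(Vx^{(l)})_i|\le\tau$. Under $P$ the last condition holds for every declared hit, so the stage is cheap with probability at most $P(E)+1/40$.

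Under $Q$, fix $J$ and a transcript in which $x^{(k)}$ exists and $W\le\tau$. Let $v_l$ be column $(l,J_l)$ of $V$. Fix all other columns, and reveal $v_1,\dots,v_k$ in order. The columns $v_{l'}$ with $l'>l$ contribute at most $\tau$ in absolute value to each entry of $Vx^{(l)}$, while $v_l$ has coefficient greater than $1/2$. So row $i$ can satisfy the $l$th condition only if $v_{l,i}$ lies in an interval of length $8\tau$ determined by what has already been revealed. This has probability at most $1/16$, independently across rows. It happens for more than $n/2$ rows with probability at most $2^n16^{-n/2}=2^{-n}$. Hence $Q(E)\le2^{-nk}$.

Data processing gives $P(E)\log(1/Q(E))\le\operatorname{KL}(P\|Q)+\log2$. With \eqref{eq:kl}, we conclude that $P(E)\le1/(60\log2)+1/(nk)\le1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Consecutive stages share one deployment. Counting the appended deployment, the stages contain in total at most
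\[
Ad\log(1/\eps)+L\le(A+1)d\log(1/\eps)\le LT_0/4
\]
deployments, by the choice of $k$. Suppose the learner draws at most $LN_0/4$ samples. If it clears level $L$, then at least $L/2$ stages are cheap. By Lemma~\ref{lem:stage} and Markov's inequality, this has probability at most $1/5<1/3$. A successful learner therefore needs more than $LN_0/4$ samples. This is at least $c\,d\log(1/\eps)/\eps^2$ for small enough $c$.
\end{proof}

These instances have $G\le2$ and $R\le\sqrt d$. With a deployment in every round, online gradient descent solves them in $O(d/\eps^2)$ samples, by the last argument of Appendix~\ref{app:lip}.

\subsection{Samples for Exp-Concave Losses}

Taking $\delta=\eps/B$ in Theorem~\ref{thm:bounded}(ii) bounds the expected gap by $2\eps$ with the same order of samples. That order is optimal for trajectories, even with a fixed distribution and unlimited deployments. This is the standard Bayesian lower bound for online regression (see \cite{Vov}), which we include for completeness.

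\begin{proposition}
Let $\eps<1/3$. If a learner for least squares has $\E\PS(\mu_N)\le\eps$ for every constant distribution map, then $N\ge\frac{2d}{3\eps}\log\frac1{3\eps}$.
\end{proposition}

\begin{proof}
Draw $s$ uniformly from $[-1,1]^d$. Let $x=e_j$ for a uniform $j$, and let $y$ be a sign with mean $s_j$. Then $\PS(\mu_N)=\frac1{Nd}\sum_t\|\theta_t-s\|^2$. After $n$ observations of coordinate $j$, the posterior of $(1+s_j)/2$ is a Beta distribution, and the expected posterior variance of $s_j$ is $2/(3(n+2))$. Before round $t$ we have $\E n=(t-1)/d$. Jensen's inequality gives
\[
N\eps\ge\sum_{t=1}^N\frac{2d}{3(t-1+2d)}\ge\frac{2d}3\log\Big(1+\frac N{2d}\Big).
\]
Each summand is at least $2d/(3(N+2d))$, so also $1+N/(2d)\ge1/(3\eps)$. Substituting this into the logarithm proves the claim.
\end{proof}

\appendix

\section{Omitted Proofs for Lipschitz Losses}\label{app:lip}

We prove Theorem~\ref{thm:lip}. Write $\kappa=GR/\eps\ge2$ and $\eps'=\eps/4$.

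\paragraph{Part (i) when $d\le\kappa^2$.}
We search in a larger ball and enforce the constraint by the reduction of \cite{CO}. Let $\cX$ be the ball of radius $2R$ about the origin, and let $\cU=\Theta$. Let $\theta=\theta(x)$ be the Euclidean projection of $x$ onto $\Theta$. Let $e$ be the unit vector along $x-\theta$, or zero if $x=\theta$. Set
\[
F_{x,z}(v)=\ip{\nabla\ell(z;\theta)+Ge}{x-v},\qquad r_x(v)=\ip{S(\theta)+Ge}{x-v}.
\]
These functions are affine, $2G$-Lipschitz, and bounded by $8GR$. So (S1) holds, and \eqref{eq:mgf} gives (S2) at accuracy $\eps'$ with $h=16GR+64G^2R^2/\eps'$.

Let $q_u$ be uniform on the ball of radius $\rho R$ about $u$, where $\rho=\eps'\sqrt d/(2048GR)\le1$. Its covariance is at most $(\rho^2R^2/d)I$. Every target or surrogate $f$ therefore satisfies $\E_{q_u}|f(u)-f(v)|\le2G\rho R/\sqrt d=\eps'/1024$. This is (S3) with
\[
D=d\log(2/\rho)=O\big(d\log(1+\kappa^2/d)\big).
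\]
Finally, for $u\in\Theta$,
\[
r_x(u)-\ip{S(\theta)}{\theta-u}=\ip{S(\theta)+Ge}{x-\theta}+G\ip e{\theta-u}\ge0 .
\]
The first term is nonnegative because $\|S(\theta)\|\le G$, and the second because $\theta$ is the projection of $x$. So the value of the run bounds $\EVI(\mu_N)$, and Proposition~\ref{prop:master} gives the claim.

\paragraph{Part (ii).}
Let $\Delta\le2R$ be the diameter of $\Theta$. Strong convexity gives
\[
\gamma\|\theta-u\|^2\le\ip{\nabla\ell(z;\theta)-\nabla\ell(z;u)}{\theta-u}\le2G\|\theta-u\|,
\]
so $\Delta\le2G/\gamma$. Let $h=4G^2/\gamma$. If $\eps>h$, any single model has EVI gap at most $G\Delta\le\eps$, so assume $\eps\le h$.

To control both gaps at once, we add a learning rate to the comparator, as in MetaGrad \cite{EK}. Let $\cX=\cU=\{(t,tu):0\le t\le1,\ u\in\Theta\}$. An interior point has the form $x=(t_0,t_0\theta)$ with $t_0>0$, and we set $\theta(x)=\theta$. For $v=(t,y)\in\cX$, write $w=t\theta-y$ and define
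\[
F_{x,z}(v)=\ip{\nabla\ell(z;\theta)}w,\qquad r_x(v)=\ip{S(\theta)}w-\frac\gamma2\|w\|^2 .
\]
Both are concave in $v$ and vanish at $x$. Since $\|w\|\le\Delta$, both are bounded by $2G\Delta\le\min\{h,4GR\}$. Lemma~\ref{lem:shrink} gives (S3) at accuracy $\eps'$ with $D=O(d\log\kappa)$. By \eqref{eq:mgf},
\[
\E e^{(r_x(v)-F_{x,z}(v))/h}\le\exp\Big(\frac{G^2\|w\|^2}{h^2}-\frac{\gamma\|w\|^2}{2h}\Big)\le1,
\]
which gives (S2). By Proposition~\ref{prop:master}, with probability at least $1-\delta$,
\[
\E_{\theta\sim\mu_N}\Big[t\ip{S(\theta)}{\theta-u}-\frac{\gamma t^2}2\|\theta-u\|^2\Big]\le\eps
\qquad\text{for all }t\in[0,1],\ u\in\Theta .
\]
At $t=1$, strong convexity gives $\PS(\mu_N)\le\eps$. For any $t\in(0,1]$, we get $\EVI(\mu_N)\le\eps/t+2t\gamma R^2$. Take $t=\min\{1,\sqrt{\eps/(2\gamma R^2)}\}$.

\paragraph{Part (i) when $d>\kappa^2$.}
Here $T\ge\kappa^2\log2$, and a batched version of the no-regret method of \cite{FPa} suffices. Use $K=\lceil36\kappa^2\rceil$ blocks of $\lfloor N/K\rfloor$ rounds, covering $N'\ge N/2$ rounds. Run projected online gradient descent on the block averages of $g_t=\nabla\ell(z_t;\theta_t)$. Its regret over $K$ steps is at most $2GR\sqrt K$ \cite{Zin}, so
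\[
\max_{u\in\Theta}\frac1{N'}\sum_{t\le N'}\ip{g_t}{\theta_t-u}\le\frac{2GR}{\sqrt K}\le\frac\eps3 .
\]
Let $\xi_t=S(\theta_t)-g_t$. Replacing $g_t$ by $S(\theta_t)$ adds at most $\big(|\sum_t\ip{\xi_t}{\theta_t}|+R\|\sum_t\xi_t\|\big)/N'$. A Euclidean martingale with $N'$ increments of norm at most $b$ has norm at most $b\sqrt{2N'\log(4/\delta)}$ with probability at least $1-\delta/2$ \cite{Pin}. Applied to both sums, this bounds the added term by $4GR\sqrt{2\log(4/\delta)/N'}\le\eps/3$. Keep the last model for the remaining rounds. There are fewer than $K$ of them, and they add at most $2GRK/N\le\eps/3$. \qed

\section{Details on Running Time}\label{app:time}

The deployment and sample bounds need no computational assumption, since exact moments are approximate moments. For running time, suppose that $\Theta$ lies between balls of radii $r$ and $R$ and has a separation oracle. We work in real arithmetic and count loss values, subgradients, and projections onto $\Theta$ as oracle calls. Each body $\cX$ above then has a separation oracle and, after rescaling, a ratio of radii polynomial in $R/r$. Two steps need comment.

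First, $\eta\Psi_k$ is concave, can be evaluated from the stored samples, and has range $O(N)$. The density proportional to the exponential of such a function can be sampled within total variation distance $\zeta$ in time polynomial in $d$, $N$, $\log(R/r)$, and $\log(1/\zeta)$ \cite{LV06,LV07}. By the exponential tails of log-concave marginals, $\operatorname{poly}(d,\log(K/\delta))$ draws suffice for the empirical mean and twice the empirical covariance to be approximate moments, except with probability $\delta/K$. These draws are internal to the learner and use no data. The resulting run agrees with one in which every invalid estimate is replaced by the exact moments, except with probability $\delta$. Halving $\delta$ absorbs this loss.

Second, Lemma~\ref{lem:cert} shows that \eqref{eq:cert} only requires minimizing a convex function over $[1,2]^K$ to additive accuracy $KH/512$. Its approximate values and subgradients come from maximizing a concave function over $\cU$. The ellipsoid method solves both problems in polynomial time.

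\end{document}
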